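\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\gamma}
\newcommand{\y}{\mathsf{y}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{A Short Derivation of the Limit Law of the Domination Number of the
$3/2$-Factor Proximity Catch Digraph for Uniform Data in a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ceyhan and Priebe (2005) found that, for uniform data in a triangle, the domination
number of the $3/2$-factor proximity catch digraph is asymptotically $2$ with
probability about $.7413$, and $3$ otherwise. Their argument uses approximate densities
of extremal points in up to six variables, and numerical integration. In this article we
give a short, self-contained proof. The areas that matter are quadratic forms in three
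scalars, and homogeneity removes the sample size from the resulting integrals. The proof
also yields the constant in closed form, and an exponentially small error for the
probability of the value $3$. For uniform data in a $d$-simplex, with factor $(d+1)/d$
and center of mass vertex regions, we show that the domination number is almost surely
$d$ or $d+1$ for all large samples.
\end{abstract}

\section{Introduction}
Suppose that each point $x$ of a space is assigned a {\em proximity region} $N(x)$
containing $x$. The {\em proximity catch digraph} of a sample $\X_n=\{X_1,\ldots,X_n\}$
has the data points as vertices, with an arc from $X_i$ to $X_j$ whenever
$X_j\in N(X_i)$. A set of data points is {\em dominating} if the proximity regions of its
members cover $\X_n$. The smallest size of such a set is the {\em domination number},
$\g_n$.

The main result of Ceyhan and Priebe (2005), their Theorem 3, is the limit law of $\g_n$
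when the data are uniform in a triangle and $N$ is the $r$-factor proximity map with
$r=3/2$. Their tests of segregation and association are calibrated by this law. We prove
it as Theorem 1 below, using only calculus and the Borel--Cantelli lemma.

The idea is that $\g_n\le2$ exactly when one of three parallelograms at the corners of
the triangle is empty of data. Their sides are determined by three empty triangles at the
center. Outside an event of exponentially small probability, these six regions are
disjoint and their areas are homogeneous quadratics in three numbers. As a result, the
probabilities we need are given, up to an exponentially small error, by integrals whose
values do not depend on $n$.

\section{The Proximity Map and the Corresponding Empty Regions}
Let $T$ be a triangle with non-collinear vertices $\y_1,\y_2,\y_3$, and let $\lambda$ be
the uniform distribution on $T$. We write points in barycentric coordinates,
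$x=(x_1,x_2,x_3)$ with $x_1+x_2+x_3=1$. Under $\lambda$, any two coordinates have joint
density $2$ on $\{u,v\ge0,\ u+v\le1\}$, whatever the shape of $T$.

The segments $\{x_i=x_j\ge x_k\}$ join the center of mass to the midpoints of the edges.
They cut $T$ into the {\em vertex regions} $R_j=\{x\in T:\ x_j=\max_i x_i\}$. Ties have
probability zero and may be resolved by any fixed rule. For $x\in R_j$ and $r\ge1$, the
{\em $r$-factor proximity region} is
$$N^r(x)=\{z\in T:\ 1-z_j\le r\,(1-x_j)\}.$$
This is the region of Ceyhan and Priebe (2005), since $1-z_j$ is proportional to the
distance from $\y_j$ to the line through $z$ parallel to the opposite edge. We take
$r=3/2$, so that for $x\in R_j$,
$$N(x)=\{z\in T:\ z_j\ge h(x)\},\qquad\text{where }h(x):=\tfrac12\bigl(3\max_i x_i-1\bigr).$$
Let $H_j$ be the minimum of $h$ over $\X_n\cap R_j$, with $H_j=\infty$ if this set is
empty. For $J\subseteq\{1,2,3\}$, let $E_J$ be the event that no data point lies in
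$\{z:\ z_j<H_j\text{ for all }j\in J\}$.

\medskip
{\bf Proposition 1:} For $k=1,2,3$, we have $\g_n\le k$ iff $E_J$ occurs for some $J$
with $|J|=k$. In particular, $\g_n\le3$.

{\bf Proof:} The proximity regions of the data points in $R_j$, if there are any, are
nested, and the largest is $\{z_j\ge H_j\}$. So $k$ data points suffice to dominate iff
$k$ of the three sets $\{z_j\ge H_j\}$ cover $\X_n$. All three together cover $\X_n$,
because $x\in N(x)$. $\blacksquare$

\medskip
Next, define the {\em central regions} and, for $i\ne j$, the {\em corner regions},
$$\Delta_j(t)=\{x\in R_j:\ h(x)\le t\},\qquad
C_{ij}(t_i,t_j)=\{z\in T:\ z_i<t_i,\ z_j<t_j\}.$$
The condition $h(x)\le t$ says that every $x_j$ is at most $(1+2t)/3$. In the whole
plane, it describes the image of $T$ under the map $z_j\mapsto(1+2t)/3-2t\,z_j$, which is
the homothety of ratio $-2t$ about the center of mass. Hence $\lambda(h\le t)\le4t^2$ for
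all $t\ge0$. Equality holds for $t\le1/4$, since the image then lies in the medial
triangle $M=\{\max_i x_i\le1/2\}\subset T$. By symmetry, each $R_j$ receives one third of
this area. Thus, for $t_1,t_2,t_3\in[0,1/4]$,
\begin{equation}\label{eq:areas}
\lambda\bigl(\Delta_j(t_j)\bigr)=\tfrac43\,t_j^2,\qquad
\lambda\bigl(C_{ij}(t_i,t_j)\bigr)=2\,t_it_j.
\end{equation}
In this range {\em the six regions are disjoint}. Indeed, on $C_{ij}$ the remaining
coordinate exceeds $1/2$, so $C_{ij}$ misses $M$ and the other two corner regions.

\section{Asymptotic Null Distribution of the Domination Number}
The null hypothesis is that $X_1,X_2,\ldots$ are independent with distribution $\lambda$.
For a set $K$ of pairs from $\{1,2,3\}$, let $A_K$ be the event that $E_J$ occurs for
every $J\in K$, and put
$$q_K(s)=s_1^2+s_2^2+s_3^2+\frac32\sum_{\{i,j\}\in K}s_is_j,\qquad
p_{|K|}=\int_{\R_+^3}8\,s_1s_2s_3\,e^{-q_K(s)}\,ds.$$
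By symmetry the integral depends only on $|K|$. Note that $p_0=1$.

\medskip
{\bf Proposition 2:} For every $K$ and every $n\ge4$, we have
$\bigl|P(A_K)-p_{|K|}\bigr|\le3\,(11/12)^n$.

{\bf Proof:} Let $G$ be the event that $H_1,H_2,H_3\le1/4$. By \eqref{eq:areas},
$P(G^c)\le3\,(11/12)^n$. Write $t_j=\sqrt3\,s_j/2$. The areas in \eqref{eq:areas} become
$s_j^2$ and $\frac32s_is_j$, for $s$ in the cube $B=[0,1/\sqrt{12}\,]^3$.

On $G$, the minima $H_j$ are a.s.\ attained at unique data points, whose labels can be
chosen in $n(n-1)(n-2)$ ways. The point chosen for $R_j$ falls in $\Delta_j(t_j)$ with
probability $s_j^2$, so its value $h=t_j$ contributes the density element $2s_j\,ds_j$.
The three chosen points lie in $M$, hence in no corner region. Given these points, they
are the minimizers and $A_K$ occurs iff the other $n-3$ points avoid the three
$\Delta_j(t_j)$ and the $C_{ij}(t_i,t_j)$ with $\{i,j\}\in K$. These regions are disjoint,
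with total probability $q_K(s)$. Therefore, with $u_+=\max(u,0)$,
\begin{equation}\label{eq:exact}
P(A_K\cap G)=\int_Bf_K(s)\,ds,\qquad
f_K(s):=8\,s_1s_2s_3\;n(n-1)(n-2)\,\bigl(1-q_K(s)\bigr)_+^{\,n-3}.
\end{equation}

Now integrate $f_K$ over the whole octant. Since $q_K$ is homogeneous of degree two, polar
coordinates $s=\rho\,\omega$ and the substitution $u=\rho^2q_K(\omega)$ give
$$\int_{\R_+^3}s_1s_2s_3\,\phi\bigl(q_K(s)\bigr)\,ds=c_K\int_0^\infty u^2\phi(u)\,du$$
for measurable $\phi\ge0$, where $c_K$ does not depend on $\phi$. The last integral equals
$2$ both for $\phi(u)=n(n-1)(n-2)(1-u)_+^{n-3}$ and for $\phi(u)=e^{-u}$. Hence
$\int_{\R_+^3}f_K=p_{|K|}$ for every $n\ge4$.

Finally, $f_K\le f_\emptyset$, so applying \eqref{eq:exact} to $K$ and to $\emptyset$ gives
$$0\le p_{|K|}-P(A_K\cap G)=\int_{\R_+^3\setminus B}f_K
\le\int_{\R_+^3\setminus B}f_\emptyset=1-P(G).$$
The difference $P(A_K)-P(A_K\cap G)$ also lies in $[0,P(G^c)]$. Thus
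$|P(A_K)-p_{|K|}|\le P(G^c)$. $\blacksquare$

\medskip
{\bf Proposition 3:} Let $\kappa=\frac{4}{\sqrt7}\arccos\frac34\approx1.0926714764$. Then
$$p_1=\frac{16-12\kappa}{7}\approx.412563,\quad
p_2=36\pi-96\kappa-8\approx.200874,\quad
p_3=\frac{160-144\kappa}{25}\approx.106212.$$

{\bf Proof:} All three are values of one formula, derived in the Appendix. $\blacksquare$

\medskip
{\bf Theorem 1:} Let the data be independent and uniform on a triangle, let $r=3/2$, and
put
$$p=3p_1-3p_2+p_3=\frac{1304}{35}-108\,\pi+\frac{48492}{175}\,\kappa\approx.741280.$$
\begin{itemize}
\item[(i)] For all $n\ge4$, $\ \bigl|P(\g_n=3)-(1-p)\bigr|\le21\,(11/12)^n$.
\item[(ii)] Almost surely, $\g_n\in\{2,3\}$ for all sufficiently large $n$.
\end{itemize}
Consequently, as $n\to\infty$,
$$P(\g_n=2)\to p\approx.7413,\qquad P(\g_n=3)\to1-p\approx.2587,$$
and $\mathbf E[\g_n]\to3-p\approx2.2587$, $\ \mathbf{Var}[\g_n]\to p\,(1-p)\approx.1918$.

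{\bf Proof:} (i) By Proposition 1, the complement of $\{\g_n=3\}$ is
$E_{\{1,2\}}\cup E_{\{1,3\}}\cup E_{\{2,3\}}$. Expand its probability by
inclusion--exclusion, and apply Proposition 2 to each of the seven terms.

(ii) Let $m\ge1$ and $\ve=m^{-2/3}$. Suppose that $h>\ve$ at each of the first $2m$ data
points, and that each strip $\{z_j<\ve\}$ contains one of the first $m$ data points. Then,
for $m\le n\le2m$, the proximity region of each point of $\X_n$ misses an occupied strip,
so $\g_n>1$. Since $\lambda(h\le\ve)\le4\ve^2$ and $\lambda(z_j\ge\ve)=(1-\ve)^2$,
$$P\bigl(\g_n=1\text{ for some }n\in[m,2m]\bigr)\le8m\ve^2+3(1-\ve)^{2m}
\le8\,m^{-1/3}+3\,e^{-2m^{1/3}}.$$
This is summable over $m=1,2,4,8,\ldots$, and the Borel--Cantelli lemma gives (ii).

The limit law follows from (i) and (ii). The moments converge because $1\le\g_n\le3$.
$\blacksquare$

\medskip
{\bf Remark 1:} The value $.2487$ in the statement of Theorem 3 in the arXiv version of
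Ceyhan and Priebe (2005) is a misprint; their proof ends with $.2587$. The two-point limit
is a limit in distribution. An almost sure limit of $\g_n$ cannot exist, as it would be
constant by the Hewitt--Savage zero--one law.

\medskip
{\bf Remark 2:} The degenerate limits for $r\ne3/2$ can be read off from the threshold
$1-r(1-x_j)$, which takes the place of $h(x)$. For $r<3/2$ it is at least $c=1-2r/3>0$, so
$\g_n=3$ once each of the three regions $C_{ij}(c,c)$ is occupied. For $r>3/2$ it is
negative on a neighborhood of the center of mass, so $\g_n=1$ once that neighborhood is
occupied.

\section{Extension to Higher Dimensions}
Let $T$ now be a simplex in $\R^d$, with barycentric coordinates $x_1,\ldots,x_{d+1}$. We
use the center of mass vertex regions $R_j=\{x_j=\max_i x_i\}$, as in Manukyan and Ceyhan
(2017), and define $N^r$ by the formula of Section 2. Ceyhan and Priebe (2005) conjectured
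that $P(d\le\g_n\le d+1)\to1$ when $r=(d+1)/d$. With the vertex regions understood in this
way, the conjecture follows from the argument for Theorem 1(ii).

\medskip
{\bf Theorem 2:} Let $d\ge2$ and $r=(d+1)/d$. For independent uniform data in a
$d$-simplex with center of mass vertex regions, almost surely $\g_n\in\{d,d+1\}$ for all
sufficiently large $n$.

{\bf Proof:} For $x\in R_j$ we have $N^r(x)=\{z_j\ge h(x)\}$, where now
$h(x)=((d+1)\max_i x_i-1)/d$. Nesting gives $\g_n\le d+1$, as in Proposition 1. The set
$\{h\le\ve\}$ lies in the image of $T$ under $z_j\mapsto(1+d\ve)/(d+1)-d\ve z_j$, so its
probability is at most $(d\ve)^d$.

For $|J|=d-1$ and $\ve\le1/(2d)$, the set $S_J=\{z_j<\ve\text{ for all }j\in J\}$ has
probability at least $d!\,\ve^{d-1}/2\ge\ve^{d-1}$. To see this, restrict one further
coordinate to $[0,1/2]$; the $d$ coordinates involved have density $d!$ on the resulting
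box. Any $d-1$ points with $h>\ve$ leave some $S_J$ entirely uncovered. Hence
$$P\bigl(\g_n\le d-1\text{ for some }n\in[m,2m]\bigr)
\le2m\,(d\ve)^d+\binom{d+1}{2}\exp\bigl(-m\ve^{d-1}\bigr).$$
For large $m$ take $\ve=m^{-2/(2d-1)}$, so that $m\ve^d=m^{-1/(2d-1)}$ and
$m\ve^{d-1}=m^{1/(2d-1)}$. The bound is summable along the powers of two, and the
Borel--Cantelli lemma applies. $\blacksquare$

\subsection{Discussion}
The distribution of the domination number of a random catch digraph was first studied by
Priebe et al. (2001), on the line. The closest work to this article is Ceyhan and Priebe
(2005). From it we take the reduction to one extremal point in each vertex region, the
device of conditioning on these points, and the inclusion--exclusion over pairs. The
barycentric description of the vertex regions and extremal points appears in Manukyan and
Ceyhan (2017), where it is used for classification.

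Ceyhan and Priebe (2007) treat other centers, and for $r<3/2$ obtain a double integral of
the same type as $p_1$ by asymptotic expansion. Ceyhan (2011) notes that this integral
does not cover the present case, and refers to the 2005 article for it. We know of no
other proof of that case, and no earlier closed form for $p$.

The original argument refers to a separate report for the details of its main steps. We
have not seen that report, so our comparison is with the argument as printed. There are
three simplifications.
\begin{itemize}
\item[(i)] The original passes to an equilateral triangle and takes limits of integrals of
approximate densities in four and six Cartesian variables. Here there is one exact formula,
\eqref{eq:exact}, in three variables. Its integral over the octant is free of $n$, so no
asymptotic expansion or interchange of limit and integral is needed.
\item[(ii)] The original obtains $.4126$, $.2009$ and $.1062$ from three separate
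computations. Here all three come from one elementary formula, with no numerical
integration.
\item[(iii)] The original excludes $\g_n=1$ by means of the $\Gamma_1$-region (the set of
locations from which the whole sample is covered), the data points closest to the edges,
and a double limit. Here a union bound suffices.
\end{itemize}

The two calculus devices we use are standard. One is the separation of a radial beta or
gamma integral from a homogeneous integrand. The other is the reduction of Gaussian
moments on an orthant to integrals over its faces; for such moments see Kamat (1953) and
Kan and Robotti (2017). The quadratic form defining $p_2$ is indefinite on $\R^3$, so we
compute directly instead of quoting a formula for normal moments.

\section{Appendix}
\subsection*{Proof of Proposition 3}
For $0\le a<1$ and $|b|<1$, put
$$q(s)=s_1^2+s_2^2+s_3^2+2a\,s_1(s_2+s_3)+2b\,s_2s_3,\qquad D=1+b-2a^2,$$
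and assume $D\ne0$. On $\R_+^3$ we have $q(s)\ge(1-|b|)\,|s|^2$, which justifies the
integrations and the differentiation below. The substitution $v=wu$ gives
$$g(b):=2\int_0^\infty\!\!\int_0^\infty e^{-u^2-v^2-2buv}\,du\,dv
=\int_0^\infty\frac{dw}{1+2bw+w^2}=\frac{\arccos b}{\sqrt{1-b^2}}.$$
In particular $g(0)=\pi/2$, $\ g(3/4)=\kappa$, and
$\frac{d}{db}\bigl[(1+b)\,g(b)\bigr]=\frac{g(b)-1}{1-b}$.

Multiply the identity
$$2D\,s_1=(1+b)\,\partial_1q-a\,\partial_2q-a\,\partial_3q$$
by $e^{-q}$ and integrate over $\R_+^3$. The integral of $e^{-q}\,\partial_jq$ equals the
integral of $e^{-q}$ over the face $s_j=0$. This is $g(b)/2$ for $j=1$, and $g(a)/2$ for
$j=2,3$. Hence
$$\int_{\R_+^3}4\,s_1\,e^{-q}\,ds=\frac{(1+b)\,g(b)-2a\,g(a)}{D}.$$
Applying $-\partial/\partial b$ to both sides,
$$\int_{\R_+^3}8\,s_1s_2s_3\,e^{-q}\,ds
=\frac{(1+b)\,g(b)-2a\,g(a)}{D^2}-\frac{g(b)-1}{(1-b)\,D}.$$
The forms $q_K$ with $|K|=1,2,3$ correspond to the following choices:
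\begin{align*}
(a,b)&=(0,\tfrac34), & D&=\tfrac74, & p_1&=\tfrac47\,\kappa-\tfrac{16}7\,(\kappa-1),\\
(a,b)&=(\tfrac34,0), & D&=-\tfrac18, & p_2&=32\,(\pi-3\kappa)+8\,(\tfrac\pi2-1),\\
(a,b)&=(\tfrac34,\tfrac34), & D&=\tfrac58, & p_3&=\tfrac{16}{25}\,\kappa-\tfrac{32}5\,(\kappa-1).
\end{align*}
These are the stated values. $\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ceyhan, E. (2011). Spatial clustering tests based on the domination number of a new
random digraph family. {\em Communications in Statistics -- Theory and Methods} 40,
1363--1395. arXiv:0909.3034.
\item Ceyhan, E. and Priebe, C.~E. (2005). The use of domination number of a random
proximity catch digraph for testing spatial patterns of segregation and association.
{\em Statistics \& Probability Letters} 73, 37--50. arXiv:0802.0638.
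\item Ceyhan, E. and Priebe, C.~E. (2007). On the distribution of the domination number of
a new family of parametrized random digraphs. {\em Model Assisted Statistics and
Applications} 1, 231--255. arXiv:0802.0617.
\item Kamat, A.~R. (1953). Incomplete and absolute moments of the multivariate normal
distribution with some applications. {\em Biometrika} 40, 20--34.
\item Kan, R. and Robotti, C. (2017). On moments of folded and truncated multivariate
normal distributions. {\em Journal of Computational and Graphical Statistics} 26, 930--934.
\item Manukyan, A. and Ceyhan, E. (2017). Classification using proximity catch digraphs.
Technical report, arXiv:1705.07600.
\item Priebe, C.~E., DeVinney, J.~G. and Marchette, D.~J. (2001). On the distribution of
the domination number for random class cover catch digraphs. {\em Statistics \&
Probability Letters} 55, 239--246.
\end{list}

\end{document}
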